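\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\step}[2]{\emph{Step #1: #2.}\ }

\title{A Short Proof of Terminal Localization\\ for Empirical Reverse Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
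\maketitle

\begin{abstract}
Liao recently proved that a reverse Ornstein--Uhlenbeck diffusion with a finite
empirical target ends at a training point almost surely, and obeys an explicit
bound on a terminal window, under a class of singular adapted score errors. We
give a short, self-contained proof of this theorem with the same hypotheses and
constants. After rescaling, the negative logarithm of the posterior weight of a
training point is, up to lower-order terms, half the integrated squared distance
from that point to the drift. Some weight is at least $1/N$, so the
Cauchy--Schwarz inequality gives convergence. The window bound is then read off
along each path. The proof uses no stopping time, entrance estimate or first-exit
argument, and it shows that two terms of the original bound can be deleted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model run with the exact score of a finite training set returns one
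of the training points. Liao \cite{liao} showed that this remains true under score
errors that blow up at the end of generation, including errors of size
$t^{-\gamma}$ with $\gamma<1$. For $\gamma\ge1/2$ the exact and perturbed path
laws may be mutually singular, so the result cannot be transferred from the exact
process by equivalence of measures. The purpose of this paper is to give it a
simpler proof.

We use the model and notation of \cite{liao}. Let
$S=\{y_1,\ldots,y_N\}\subset\R^d$ consist of $N\ge2$ distinct points, and set
\[
 \Lambda\triangleq\min_{i\ne j}|y_i-y_j|,\qquad R\triangleq\max_i|y_i|,\qquad
 a_t\triangleq\ee^{-t},\qquad h_t\triangleq1-\ee^{-2t}.
\]
After Ornstein--Uhlenbeck noising for time $t>0$, the uniform measure on $S$ has
score and posterior weights
\begin{equation}\label{eq:score}
 s(x,t)=\frac{a_t\sum_i\omega_i(x,t)y_i-x}{h_t},\qquad
 \omega_i(x,t)\triangleq
 \frac{\exp(-|x-a_ty_i|^2/(2h_t))}{\sum_j\exp(-|x-a_ty_j|^2/(2h_t))}.
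\end{equation}
Let $T>0$, let $B$ be a $d$-dimensional Brownian motion for a complete,
right-continuous filtration $(\F_r)_{0\le r<T}$, and let $\F_{T-}$ be the
sigma-field generated by all the $\F_r$. The perturbed reverse diffusion is
\begin{equation}\label{eq:sde}
 \dd\widehat X_r=\bigl[\widehat X_r+2s(\widehat X_r,T-r)+2e_r\bigr]\dd r
 +\sqrt2\dd B_r,\qquad 0\le r<T,
\end{equation}
with an arbitrary $\F_0$-measurable initial value. The letters $r$ and $t$ are
always related by $t=T-r$, and $X_t\triangleq\widehat X_r$. Generation ends as
$t\downarrow0$, that is, as $r\uparrow T$.

\begin{assumption}[Hypotheses of \cite{liao}]\label{ass}
The error $e$ is progressively measurable, and $\widehat X$ is a continuous
adapted solution of \eqref{eq:sde} on $[0,T)$. There is a deterministic measurable
$E:(0,T]\to[0,\infty)$, square integrable on $[\delta,T]$ for every
$\delta\in(0,T)$, such that $|e_r|\le E(T-r)$ holds $\dd r\otimes\dd\Prob$-a.e.\ and
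\begin{equation}\label{eq:weighted}
 t\int_t^T\frac{E(\sigma)}{\sigma}\dd\sigma\longrightarrow0\qquad(t\downarrow0).
\end{equation}
\end{assumption}

\begin{theorem}[Liao \cite{liao}, simplified form]\label{thm:intro}
Under Assumption~\ref{ass}, $X_t$ has a limit in $S$ almost surely as
$t\downarrow0$. On an event of probability as close to one as desired, the
convergence has an explicit deterministic rate throughout a window $0<t\le b$.
\end{theorem}

The complete statement is Theorem~\ref{thm:main} below.

Several other works treat the endpoint of a reverse diffusion. Pidstrigach
\cite{pidstrigach} obtains terminal limits when the Girsanov densities are
uniformly integrable. Baptista et al.\ \cite{baptista} study the deterministic
flow of the empirical score. Liu and Zuazua \cite[Theorems~2.5 and~3.3]{liu} prove
that flows and diffusions driven by mixtures of empirical scores converge to an
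equilibrium, which may lie on a Voronoi boundary. Alieva, Iyer, Novikov and Ryzhik
\cite{alieva} prove convergence to a data manifold under a bound on the relative
score error.

The only earlier proof of Theorem~\ref{thm:main} that we know is the one in
\cite[Sections~3.1--3.3]{liao}, which has a global part and a local part. The
global part applies It\^o's formula to a Lyapunov function. That function has an
unbounded gradient, so its martingale term is handled through an a priori bound on
the path and a family of stopping times. The local part starts again at time $b$.
It combines an entrance estimate, an independent noise event, a propagation
estimate valid inside a moving ball, a choice of $b$ subject to four conditions,
and a contradiction at the first exit from the ball.

We shorten the first part and remove the need for the second. In suitable
coordinates, \eqref{eq:sde} reads $\dd Z=m\dd\tau+\dd U$. Here $\tau\uparrow\infty$
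is a deterministic clock, $m=\sum_i\omega_iy_i$, and $U$ collects the noise and the
error. The proof rests on the identity
\begin{equation}\label{eq:key}
 \dd\log\omega_i=(y_i-m)\cdot\dd U-\tfrac12|y_i-m|^2\dd\tau .
\end{equation}
First, the integrand $y_i-m$ is bounded, so the $\dd U$ term contributes only
$o(\tau)$. The largest weight is at least $1/N$. For its index, therefore,
$\int|y_i-m|^2\dd\tau=o(\tau)$, and hence $Z=\tau y_i+o(\tau)$. This is the
almost-sure convergence. Second, the other weights then decay exponentially, so
that $Z=\tau y_i+U+O(1)$. Almost every path consequently satisfies the window
bound for all small $b$, and there is no exit to rule out.

The ingredients have the following origins. The coordinates are those of Eldan's
stochastic localization \cite{eldan}; their relation to diffusion models is
explained in \cite{montanari}, and \cite{liao} uses them too, up to a factor of
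two. For $e=0$, identity \eqref{eq:key} is the logarithmic form of Eldan's
equation. It is also a consequence of Kailath's likelihood-ratio formula
\cite{kailath}, and a pathwise form \cite{venkat} of Duncan's theorem
\cite{duncan} that information equals half the integrated squared estimation
error. From \cite{liao} we keep the use of continuity to single out one atom, and
the exponential smallness of the remaining weights. Proving convergence first and
expanding afterwards is also the order followed for deterministic flows in
\cite[Theorem~2.5]{liu}. Our contribution is to apply \eqref{eq:key} to the
heaviest atom along the perturbed path, and to derive the whole theorem from it.

Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them.
Section~\ref{sec:rates} records two by-products, and Section~\ref{sec:conclusion}
discusses the scope of the argument.

\section{Main results}\label{sec:main}

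For $0<t\le T$, let $I_t$ be the smallest minimizer of $i\mapsto|X_t-a_ty_i|$, and
put $I_\infty\triangleq\liminf_{n\to\infty}I_{T/n}$. By construction, $I_t$ is
$\F_{T-t}$-measurable and $I_\infty$ is $\F_{T-}$-measurable. For $0<t\le b<T$ and
$\alpha\in(0,1)$, the envelope of \cite{liao} is
$\cR_{b,\alpha}(t)\triangleq G_b(t)+R_E(t,b)+\cN_{b,\alpha,d}(t)$, where
\begin{align*}
 G_b(t)&\triangleq\sinh t\left[\frac{a_b\Lambda}{8\sinh b}+g(b)\right],
 &g(b)&\triangleq\frac{8(N-1)}{\Lambda}
   \exp\left[-\frac{\Lambda^2}{4(\ee^{2b}-1)}\right],\\
 R_E(t,b)&\triangleq2\sinh t\int_t^b\frac{E(\sigma)}{\sinh\sigma}\dd\sigma,
 &c(b)&\triangleq\frac{\sinh b}{b},\\
 \cN_{b,\alpha,d}(t)&\triangleq4c(b)
   \sqrt{t\bigl[\ell_{\alpha,d}+2\log(1+\log_2(b/t))\bigr]},
 &\ell_{\alpha,d}&\triangleq\frac d2\log2+\log\frac{\pi^2}{3\alpha}.
\end{align*}
Let $\cR_b^*\le\cR_{b,\alpha}$ be the same expression with the positive constants
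$g(b)$ and $\ell_{\alpha,d}$ replaced by zero.

\begin{theorem}[Terminal localization, full form]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1)$. For every sufficiently
small $b\in(0,T)$ there is an event $\Hset_b\in\F_{T-}$ with
$\Prob(\Hset_b)\ge1-\alpha$ and the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item On $\Hset_b$, for all $0<t\le b$,
\begin{equation}\label{eq:envelope}
 |X_t-a_ty_{I_b}|\le\cR_b^*(t)\le\cR_{b,\alpha}(t),
\end{equation}
and $I_b$ is the only minimizer of $i\mapsto|X_t-a_ty_i|$. Both envelopes are
continuous on $(0,b]$ and vanish as $t\downarrow0$.
\item Almost surely, $X_t\to y_{I_\infty}$ as $t\downarrow0$, and for all small $t$
the index $I_\infty$ is the only minimizer of $i\mapsto|X_t-a_ty_i|$ and of
$i\mapsto|X_t-y_i|$. On $\Hset_b$, $I_b=I_\infty$ almost surely.
\end{enumerate}
\end{theorem}

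This contains \cite[Theorem~2.1]{liao}, which asserts the same conclusions for
some $b$ and with the larger envelope $\cR_{b,\alpha}$. We deduce it from a
description of the path near its endpoint. Define the accumulated noise and the
total forcing by
\begin{equation}\label{eq:U}
 W_r\triangleq\int_0^r\frac{\dd B_u}{\sqrt2\sinh(T-u)},\qquad
 U_r\triangleq W_r+\int_0^r\frac{e_u}{\sinh(T-u)}\dd u .
\end{equation}

\begin{proposition}[Terminal expansion]\label{prop:expansion}
Under Assumption~\ref{ass}, almost surely $X_t\to y_{I_\infty}$, $I_t=I_\infty$
for all small $t$, and
\begin{equation}\label{eq:expansion}
 C\triangleq\sup_{0<t\le T}
 \left|\frac{X_t-a_ty_{I_\infty}}{2\sinh t}-U_{T-t}\right|<\infty .
\end{equation}
\end{proposition}

\section{Proof of localization}\label{sec:proof}

Asymptotic notation refers to $t\downarrow0$ along a fixed path, unless another
limit is indicated.

\subsection{Rescaling and the size of the forcing}

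Write $\omega_i=\omega_i(X_t,t)$ and set
\[
 \tau_r\triangleq\frac{a_t}{2\sinh t}=\frac1{\ee^{2t}-1},\qquad
 Z_r\triangleq\frac{X_t}{2\sinh t}=\tau_r\frac{X_t}{a_t},\qquad
 m_r\triangleq\sum_i\omega_iy_i .
\]
Then $\dd\tau=\dd r/(2\sinh^2t)$, $\tau_r\le1/(2t)$ and $\tau_r\sim1/(2t)$. Because
$h_t=2a_t\sinh t$, the unperturbed drift in \eqref{eq:sde} is
$m_r/\sinh t-\widehat X_r\coth t$. The factor $1/\sinh t$ has logarithmic
derivative $\coth t$ in $r$, so the product rule gives
\begin{equation}\label{eq:Z}
 \dd Z=m\dd\tau+\dd U,\qquad
 \dd\langle Z^j,Z^k\rangle=\dd\langle W^j,W^k\rangle=\delta_{jk}\dd\tau .
\end{equation}
By Fubini's theorem, almost surely $|e_u|\le E(T-u)$ for almost every $u$. The
total variation of $U-W$ on $[0,r]$ is then at most
\begin{equation}\label{eq:F}
 F(t)\triangleq\int_t^T\frac{E(\sigma)}{\sinh\sigma}\dd\sigma=o(1/t)=o(\tau_r),
\end{equation}
where we used \eqref{eq:weighted} and $\sinh\sigma\ge\sigma$. The noise is
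controlled by the upper half of the law of the iterated logarithm. We include the
classical argument (compare \cite[Chapter~II]{revuz}).

\begin{lemma}[Size of the forcing]\label{lem:forcing}
For every bounded, progressively measurable, $\R^d$-valued process $\theta$, almost
surely $\int_0^r\theta\cdot\dd U=o(\tau_r)$. Also, almost surely
\begin{equation}\label{eq:W}
 |W_r|\le\phi(t)\triangleq2\sqrt{t^{-1}\log\log(1/t)}\qquad\text{for all small }t.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $|\theta|\le1$. Then $M=\int\theta\cdot\dd W$ has
$\langle M\rangle\le\tau$. For $x,V>0$, the maximal inequality for the positive
supermartingale $\exp(\lambda M-\lambda^2\langle M\rangle/2)$, with $\lambda=x/V$,
gives
\[
 \Prob(M_r\ge x\text{ for some $r$ with }\tau_r\le V)\le\ee^{-x^2/(2V)}.
\]
For $V=2^{n+1}$ and $x^2=5\cdot2^n\log\log2^n$, $n\ge2$, the right side is
$(n\log2)^{-5/4}$, which is summable. By Borel--Cantelli, almost surely
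\begin{equation}\label{eq:lil}
 M_r\le\sqrt{5\tau_r\log\log\tau_r}\qquad\text{for all small }t.
\end{equation}
Applied to $\pm\theta$ and combined with \eqref{eq:F}, this proves the first claim.
For the second, apply \eqref{eq:lil} to finitely many constant unit vectors
$\theta$, chosen so that $\max_\theta\theta\cdot z\ge\frac45|z|$ for all $z\in\R^d$.
This gives $|W_r|^2\le8\tau_r\log\log\tau_r\le\phi(t)^2$ for small $t$.
\end{proof}

\subsection{Global convergence and the terminal expansion}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\step{1}{The logarithm of a weight}
Expanding the squares in \eqref{eq:score} gives $\omega_i=L_i/L$, where
\[
 L_i\triangleq\exp\bigl(y_i\cdot Z-\tfrac12|y_i|^2\tau\bigr),\qquad
 L\triangleq\sum_iL_i .
\]
By It\^o's formula and \eqref{eq:Z}, $\dd L_i=L_i\,y_i\cdot\dd Z$. Summing, we get
$\dd L=L\,m\cdot\dd Z$, and so $\dd\log L=m\cdot\dd Z-\frac12|m|^2\dd\tau$. Hence
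\[
 \dd\log\omega_i=(y_i-m)\cdot\dd Z-\tfrac12\bigl(|y_i|^2-|m|^2\bigr)\dd\tau
 =(y_i-m)\cdot\dd U-\tfrac12|y_i-m|^2\dd\tau,
\]
which is \eqref{eq:key}. Since $|y_i-m|\le2R$, Lemma~\ref{lem:forcing} shows that
almost surely $U_r=o(\tau_r)$ and
\begin{equation}\label{eq:energy}
 \int_0^r|m-y_i|^2\dd\tau=2\log\frac1{\omega_i(X_t,t)}+o(\tau_r),
 \qquad i=1,\ldots,N.
\end{equation}
Fix such a path. The rest of the proof is deterministic.

\step{2}{The heaviest atom}
Integrating \eqref{eq:Z} gives, for each $i$,
\begin{equation}\label{eq:integrated}
 Z_r-\tau_ry_i-U_r=Z_0-\tau_0y_i+\int_0^r(m-y_i)\dd\tau .
\end{equation}
For a given $r$, take $i=I_t$ in \eqref{eq:energy} and \eqref{eq:integrated}; the
remainders are uniform over the finitely many indices. This index has the largest
weight, so $\omega_i(X_t,t)\ge1/N$. By Cauchy--Schwarz, the integral in
\eqref{eq:integrated} has norm at most
\[
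 \sqrt{\tau_r\bigl(2\log N+o(\tau_r)\bigr)}=o(\tau_r).
\]
Dividing \eqref{eq:integrated} by $\tau_r$, we obtain $X_t/a_t-y_{I_t}\to0$. The
path $X_t/a_t$ is continuous and the balls of radius $\Lambda/3$ about the atoms
are separated. Thus $I_t$ is constant for small $t$, its value is $I\triangleq
I_\infty$, and $X_t\to y_I$.

\step{3}{The other atoms}
Now $Z_r=\tau_ry_I+o(\tau_r)$. For $j\ne I$, it follows that
\[
 \omega_j\le L_j/L_I=\exp\bigl(-\tfrac12|y_j-y_I|^2\tau_r+o(\tau_r)\bigr).
\]
Therefore $|m_r-y_I|=O(\ee^{-\Lambda^2\tau_r/4})$, which is integrable against
$\dd\tau$. The right side of \eqref{eq:integrated} with $i=I$ is thus bounded on
$[0,T)$, and this is \eqref{eq:expansion}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{1}{The bound along one path}
Fix a path on which Proposition~\ref{prop:expansion} and \eqref{eq:W} hold. We have
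$|U_r|\le|W_r|+F(t)$ and $R_E(t,b)=2\sinh t\,[F(t)-F(b)]$. So, for all small $b$ and
all $0<t\le b$,
\begin{equation}\label{eq:pathwise}
 |X_t-a_ty_{I_b}|\le2\sinh t\,\bigl[C+F(b)+\phi(t)\bigr]+R_E(t,b).
\end{equation}
To put this in the stated form, we use the elementary inequality
\begin{equation}\label{eq:phi}
 \phi(t)\le\phi(b^{3/2})+2\sqrt{2t^{-1}\log(1+\log_2(b/t))},
 \qquad0<t\le b<1/\ee .
\end{equation}
For $t\ge b^{3/2}$ it holds because $\phi$ is decreasing. For $t<b^{3/2}$ we have
$b/t>t^{-1/3}$, and it holds because
$(1+\log_2(b/t))^2\ge4\log_2(b/t)\ge\log(1/t)$.

As $b\downarrow0$, \eqref{eq:F} gives $C+F(b)+\phi(b^{3/2})=o(1/b)$. For small $b$
this quantity is at most $a_b\Lambda/(16\sinh b)$. Inserting \eqref{eq:phi} into
\eqref{eq:pathwise} and using $\sinh t\le c(b)t$, we get
\[
 |X_t-a_ty_{I_b}|\le\frac{a_b\Lambda\sinh t}{8\sinh b}+R_E(t,b)
 +4c(b)\sqrt{2t\log(1+\log_2(b/t))}=\cR_b^*(t).
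\]

\step{2}{The event}
Define
\[
 \Hset_b\triangleq\bigl\{|X_t-a_ty_{I_b}|\le\min\{\cR_b^*(t),a_t\Lambda/4\}
 \text{ for all }0<t\le b\bigr\}.
\]
Both $\cR_b^*$ and $\cR_{b,\alpha}$ are continuous and vanish as $t\downarrow0$, by
their formulas and \eqref{eq:F}. In particular, rational $t$ suffice in the
definition, and $\Hset_b\in\F_{T-}$. By Step~1 and
Proposition~\ref{prop:expansion}, almost every path belongs to $\Hset_b$ for all
small $b$. Hence $\Prob(\Hset_b)\to1$ as $b\downarrow0$, by bounded convergence.

On $\Hset_b$, \eqref{eq:envelope} holds, and each center $a_ty_j$ with $j\ne I_b$
is at distance at least $3a_t\Lambda/4$ from $X_t$. This proves (i). On $\Hset_b$ we
also have $X_t\to y_{I_b}$, while $X_t\to y_{I_\infty}$ almost surely, so the two
indices agree almost surely there. Finally, $|X_t-a_ty_i|$ and $|X_t-y_i|$ both tend
almost surely to $|y_{I_\infty}-y_i|$, which vanishes only for $i=I_\infty$. This
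proves (ii).
\end{proof}

\section{Power-law asymptotics and uniform windows}\label{sec:rates}

The proof of the theorem is complete. We note two further consequences of it.

\begin{remark}[Response to a power-law error]
Let $e_r=At^{-\gamma}\xi$ with $A>0$, $|\xi|=1$ and $1/2<\gamma<1$. By
\eqref{eq:expansion}, \eqref{eq:W} and $a_t=1+O(t)$, almost surely
\[
 X_t-y_{I_\infty}
 =2A\xi\sinh t\int_t^T\frac{\sigma^{-\gamma}}{\sinh\sigma}\dd\sigma
 +O\bigl(\sqrt{t\log\log(1/t)}\bigr)
 =\frac{2A}{\gamma}\,t^{1-\gamma}\xi+o(t^{1-\gamma}).
\]
This recovers \cite[Proposition~2.10]{liao}.
\end{remark}

\begin{remark}[One window for all errors with a given envelope]
In \cite[Remark~2.2]{liao}, the window is chosen for a fixed process. It can in fact
be chosen independently of $e$. Our proof needs \eqref{eq:lil} only for the
integrands $\pm(y_i-m)/(2R)$ and the constant vectors in Lemma~\ref{lem:forcing}.
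Their total number $k$ depends only on $N$ and $d$. Choose $K$ and $n_0\ge2$ with
\[
 \Prob(|X_T|>K)+k\sum_{n\ge n_0}(n\log2)^{-5/4}\le\alpha .
\]
With probability at least $1-\alpha$, we have $|X_T|\le K$ and all $k$ inequalities
\eqref{eq:lil} hold whenever $\tau_r\ge2^{n_0}$. On this event, the remainders in
the proof of Proposition~\ref{prop:expansion} have bounds depending only on
$S,T,E,K,n_0$. The same is true of $C$, since $|m-y_I|\le2R$ on the deterministic
interval before those bounds take effect. The threshold for $b$ in the proof of
Theorem~\ref{thm:main} therefore depends only on these data.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

Terminal localization follows from It\^o's formula for the posterior weights, the
fact that they sum to one, and one classical martingale bound. In our coordinates,
the Lyapunov function of \cite{liao} is $\log(L/N)-|Z|^2/(2\tau)$, whose gradient
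$m-Z/\tau$ is unbounded. The function $\log\omega_i$ also contains $\log L$, but its
gradient $y_i-m$ is bounded. For this reason a single lemma serves both the
convergence and the rate, with no preliminary control of the path.

The quantitative step uses the freedom to shrink $b$, which is part of the original
statement. The first term of $G_b(t)$ is of order $t/b$, and it absorbs both the
history of the path before the window and the pull of the other atoms. We have not
tried to make the window large. The local estimate of \cite{liao} has two further
uses there: positivity of the terminal probability of every atom, and the
displacement caused by critical errors
\cite[Corollary~2.5 and Proposition~2.11]{liao}. Those are separate results, and we
have not reproved them.

\end{document}
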